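# The free boundary condition is the slowest one for weakly coupled φ⁴ spin systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the Langevin dynamics of the ferromagnetic lattice $\varphi^4$ model in an arbitrary external field with the dynamics in zero field. Suppose that the coupling is below a threshold depending only on the one-site potential and the maximal degree of the graph. Then the logarithmic Sobolev constant, in any field and any subvolume, is at least the zero-field spectral gap of the whole volume, with no loss in the constant (Theorem 1.1). In this regime the free boundary condition is therefore the slowest one, and the worst-case spectral gap and logarithmic Sobolev constant on $\mathbb Z^d$ are equal (Theorem 1.2). This dynamical counterpart of the Ding–Song–Sun inequality does not hold for all parameters. In the low-temperature limit on a fixed graph, a field can at most double the exponential rate of the relaxation time, and the factor 2 is optimal (Theorem 1.3).

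## 1. Introduction

Let $V$ be a finite graph with degrees at most $q$, adjacency matrix $\mathsf A$ and distance $|i-j|$. Fix $\beta\in\mathbb R$ and $J\ge0$, and put $u(s)=s^4-\beta s^2$. For nonempty $\Lambda\subset V$ and $h\in\mathbb R^\Lambda$, define
$$U_\Lambda^h(x)=\sum_{i\in\Lambda}\big(u(x_i)-h_ix_i\big)-J\sum_{\langle ij\rangle\subset\Lambda}x_ix_j. \tag{1.1}$$
A potential $U$ determines a probability measure $\mu\propto e^{-U}dx$, an operator $L=\Delta-\nabla U\cdot\nabla$ and a form $D(F)=\mu(|\nabla F|^2)$. The spectral gap $\lambda_1(U)$ and the logarithmic Sobolev constant $\sigma(U)$ are the best constants in
$$\lambda_1\operatorname{Var}_\mu(F)\le D(F),\qquad \sigma\operatorname{Ent}_\mu(F^2)\le2D(F).$$
One always has $\sigma\le\lambda_1$. On $\mathbb Z^d$, a boundary condition $\omega$ acts through the field $h_i(\omega)=J\sum_{j\sim i,\,j\notin\Lambda}\omega_j$, which may have any size and mixed signs. Uniform relaxation is measured by
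$$\lambda_*=\inf_{\Lambda\Subset\mathbb Z^d}\inf_\omega\lambda_1\big(U_\Lambda^{h(\omega)}\big),\qquad \sigma_*=\inf_{\Lambda\Subset\mathbb Z^d}\inf_\omega\sigma\big(U_\Lambda^{h(\omega)}\big).$$

These numbers are known to be positive for small $J$ [2]–[5]. Using the criterion of Otto and Reznikoff [6], Chen [1] proved $\lambda_*\ge\sigma_*\ge c(\beta)-2dJ$ with an explicit $c(\beta)$ (our $J$ is twice his). He also showed that, for a single spin, the infima of the two constants over the field have the same exponential order as $\beta\to\infty$. Bauerschmidt and Dagallier [7] proved a logarithmic Sobolev inequality uniform in the volume whenever the susceptibility is bounded. They used the Ding–Song–Sun inequality [8]–[10], by which static covariances are largest in zero field.

These results do not say which boundary condition is the worst for the dynamics, or whether $\sigma_*$ differs from $\lambda_*$. We answer both questions at weak coupling.

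**Theorem 1.1.** *There is $J_0=J_0(\beta,q)>0$ such that, for $0\le J\le J_0$, every finite graph $V$ of degree at most $q$, every nonempty $\Lambda\subset V$ and every $h\in\mathbb R^\Lambda$,*
$$\lambda_1(U_\Lambda^h)\ge\sigma(U_\Lambda^h)\ge\lambda_1(U_V^0). \tag{1.2}$$
*If $J>0$ and $V$ is connected, the second inequality is strict unless $\Lambda=V$ and $h=0$.*

In particular,
$$\min_h\lambda_1(U_\Lambda^h)=\min_h\sigma(U_\Lambda^h)=\sigma(U_\Lambda^0)=\lambda_1(U_\Lambda^0),$$
and this number is nonincreasing in $\Lambda$. The equality $\sigma=\lambda_1$ is classical for Gaussian measures [11]; see [12] for a recent case on cycles. Monotonicity in the volume is related to Peres's conjecture for the Ising model, on which see [13].

Let $\pi\propto e^{-u}ds$ and $\gamma=\lambda_1(u)$, and let $\psi$ be the derivative of the corresponding eigenfunction. In infinite volume, $\lambda_1$ and $\sigma$ are defined with smooth cylinder functions.

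**Theorem 1.2.** *Let $0\le J\le J_0(\beta,2d)$, and let $\mu_\infty$ be any weak limit point of the zero-field measures as $\Lambda\uparrow\mathbb Z^d$. Then*
$$\sigma_*=\lambda_*=\sigma(\mu_\infty)=\lambda_1(\mu_\infty)=\gamma-2dJ\,\frac{\pi(\psi)^2}{\pi(\psi^2)}+O_{\beta,d}(J^2).$$

Some restriction on the parameters is necessary in Theorem 1.1. After a dilation, $U_V^h/\varepsilon$ is again of the form (1.1). Put
$$\mathsf c(h)=-\lim_{\varepsilon\downarrow0}\varepsilon\log\lambda_1(U_V^h/\varepsilon).$$

**Theorem 1.3.** *For every finite connected $V$ and all $\beta\in\mathbb R$, $J>0$, $h\in\mathbb R^V$, we have $\mathsf c(h)\le2\,\mathsf c(0)$. The supremum of $\mathsf c(h)/\mathsf c(0)$, over path graphs and all parameters with $\mathsf c(0)>0$, equals $2$.*

For $d\ge2$, every field on a segment of $\mathbb Z^d$ comes from a boundary condition. So the free boundary condition is not always the slowest.

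The threshold $J_0$ is not explicit. We do not know whether $\sigma_*=\lambda_*$ up to the critical point.

The difficulty in (1.2) is that no error can be afforded. At $J=0$ the inequality is saturated in $|V|$ directions, and the margin in these directions is only of fourth order. We start from Rothaus's equation for an extremal function [14] and expand its solution around the exact eigenfunction of the interacting zero-field system. Sites with a large field are replaced by auxiliary spins. Parity then makes every error small compared with the margin.

Section 2 treats extremal functions and Section 3 a single spin. The zero-field eigenfunction is estimated in Section 4. Theorem 1.1 is proved in Section 5, and the other two theorems in Section 6.

## 2. Extremal functions

In this section $U=U_\Lambda^h$ is fixed and constants may depend on it. We identify measures with their densities and write $L_\nu=\Delta+\nabla\log\nu\cdot\nabla$ and $P_t=e^{tL}$. We use four standard facts.

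**(F1)** The operator $-L$ is conjugate to a Schrödinger operator whose potential $|\nabla U|^2/4-\Delta U/2$ grows like $|x|^6$. Hence (see [15]) $L$ has compact resolvent, $P_t:L^2(\mu)\to L^\infty$ is bounded for $t>0$, and
$$\operatorname{Ent}_\mu(F^2)\le\varepsilon D(F)+C_\varepsilon\mu(F^2)\qquad\text{for every }\varepsilon>0,$$
with $C_\varepsilon$ locally bounded in $h$. Applied to $(|F|-M)_+$, this shows that $F^2\log(2+|F|)$ is uniformly integrable when $D(F)+\mu(F^2)$ stays bounded.

**(F2)** If $v\in\mathscr D(L)$ and $(L+\kappa)v\in C_b^\infty$ for some $\kappa\in\mathbb R$, then $v\in C_b^\infty$. Indeed, since $u''=12s^2-2\beta$ and $u'''=24s$, Gronwall's lemma bounds each spatial derivative of the stochastic flow on $[0,1]$ by a deterministic constant. So $P_t$ is bounded on every $C_b^k$. Bismut's formula and (F1) give $P_1L^2\subset C_b^\infty$, and Duhamel's formula concludes.

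**(F3)** Let $\nu$ be a smooth positive probability density and $Q$ a smooth symmetric matrix function bounded below. Then $-L_\nu+Q$ is essentially self-adjoint on $C_0^\infty$. Thus a smooth $v\in L^2(\nu)$ with $(-L_\nu+Q)v\in L^2(\nu)$ lies in its domain.

**(F4)** Let $\Lambda$ be connected and $J>0$. Then $\lambda_1(U)$ is simple and is the bottom of the spectrum of $-L+\operatorname{Hess}U$ on all vector fields. Its eigenfunction $f$ can be chosen with all $\partial_if>0$, and $f$ is odd if $h=0$. Indeed, the semigroup on vector fields improves positivity and is intertwined with $P_t$ by $\nabla$ (cf. [16]). Applying it to $\nabla\sum_ix_i$ shows that its positive ground state is a gradient.

The next lemma is Rothaus's alternative [14] in our setting.

**Lemma 2.1.** *Let $\sigma=\sigma(U)$. There are $\theta\in\{0,1\}$ and a nonconstant smooth $g$ such that $\nu=e^{\theta g}\mu$ is a probability measure, $b=\nabla g\in L^2(\nu)$, and*
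$$(-L_\nu+\operatorname{Hess}U)\,b=\sigma b. \tag{2.1}$$
*The measure $\nu$ satisfies the logarithmic Sobolev inequality with constant $\sigma$. If $\theta=1$, then $F=e^{g/2}$ satisfies $\sigma\operatorname{Ent}_\mu(F^2)=2D(F)$.*

*Proof.* Take $F_n\ge0$ with $\mu(F_n^2)=1$ and $2D(F_n)/\operatorname{Ent}_\mu(F_n^2)\to\sigma$. By (F1), $D(F_n)$ is bounded, and along a subsequence $F_n\to F$ in $L^2$ with convergence of the entropies.

If $F=1$, write $F_n/\mu(F_n)=1+\varepsilon_nv_n$ with $D(v_n)=1$ and $\varepsilon_n\to0$. We may assume $v_n\to v$ in $L^2$. Taylor's formula and uniform integrability give
$$\varepsilon_n^{-2}\operatorname{Ent}_\mu\big((1+\varepsilon_nv_n)^2\big)\to2\operatorname{Var}_\mu(v)\le2/\lambda_1.$$
So $\sigma=\lambda_1$, and we take $\theta=0$ and $g$ an eigenfunction.

Otherwise $F$ is a nonconstant extremal and solves $-LF=\sigma F\log F$. It is smooth and positive by local elliptic theory, as in [14]. Then $g=2\log F$ solves $-Lg-\frac12|\nabla g|^2=\sigma g$, whose gradient is (2.1) with $\theta=1$. Finally, the equation for $F$ gives, for $v\in C_0^\infty$,
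$$2\nu(|\nabla v|^2)-\sigma\operatorname{Ent}_\nu(v^2)=2D(Fv)-\sigma\operatorname{Ent}_\mu(F^2v^2)\ge0.\qquad\square$$

## 3. One-dimensional case

Let $\pi_h\propto e^{-u(s)+hs}ds$, with spectral gap $\gamma(h)$ and increasing eigenfunction $\phi_h$. Put $\psi_h=\phi_h'>0$. We drop the index when $h=0$ and normalize $\psi(0)=1$. Then $\psi$ is the ground state of
$$H=-\frac{d^2}{ds^2}+u'\frac d{ds}+u''$$
on $L^2(\pi)$, with eigenvalue $\gamma$.

The next result uses the two-point comparison of Chen and Wang [17] and of Andrews and Clutterbuck [18]. The nonlinear term cancels between the two points.

**Proposition 3.1.** *Let $h,\theta,\sigma\in\mathbb R$. Let $g$ be smooth and nonconstant, with $\nu=e^{\theta g}\pi_h$ a probability measure. Suppose that $p=g'\in L^2(\nu)$ solves*
$$-p''+(u'-h-\theta p)p'+u''p=\sigma p. \tag{3.1}$$
*Then $\sigma\ge\gamma$, and equality forces $h=\theta=0$.*

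*Proof.* (a) The equation reads $(\nu p')'=(u''-\sigma)\nu p$, and $p'\in L^2(\nu)$ by (F3). So the integrable function $\nu pp'$ is strictly increasing wherever $u''>\sigma$. It follows that $\{u''<\sigma\}$ is a nonempty interval $(-s_0,s_0)$ and that $s\,p(s)p'(s)<0$ for $|s|\ge s_0$. In particular $p$ is bounded. Integrating (3.1) gives
$$-p'+(u'-h)p-\tfrac\theta2p^2=\sigma g+\text{const}, \tag{3.2}$$
which forces $p(\pm\infty)=0$.

Let $I$ be the maximal interval, unbounded to the right, on which $p\ne0$. Changing the signs of $g$ and $\theta$ if necessary, assume $p>0$ on $I$. Since $\nu p'$ strictly decreases on $I\cap(-s_0,s_0)$, the derivative $p'$ has exactly one zero in $I$, where it changes from positive to negative.

(b) For each $t>0$ there is therefore a unique $z=z(t)$ with $z\pm t\in I$ and $p(z+t)=p(z-t)$, and $z$ is smooth. Put
$$\Omega(t)=\tfrac12\big(g(z+t)-g(z-t)\big),\qquad A_\pm=\mp p'(z\pm t)>0.$$
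Then $\Omega'=p(z\pm t)>0$ and
$$-\Omega''=\frac{2A_+A_-}{A_++A_-}\le\frac{A_++A_-}2.$$
Subtract (3.2) at the two points and use $u'(z+t)-u'(z-t)=2u'(t)+24z^2t$. The terms containing $h$ and $\theta$ cancel, and we obtain
$$-\Omega''+u'\Omega'\le\sigma\Omega-12z^2t\,\Omega'.$$
Multiply by $\phi$ and integrate against $\pi$ over $(0,\infty)$. Since $\Omega(0)=\phi(0)=0$,
$$(\sigma-\gamma)\int_0^\infty\Omega\phi\,d\pi\ge12\int_0^\infty z^2t\,\Omega'\phi\,d\pi.$$
Thus $\sigma\ge\gamma$. In case of equality, $z\equiv0$ and $p$ is even. The odd part of (3.1) then gives $(h+\theta p)p'=0$, so $h=\theta=0$. $\square$

**Corollary 3.2.** *Every $\pi_h$ has logarithmic Sobolev constant at least $\gamma$, and $\gamma(h)>\gamma$ for $h\ne0$. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all $h$ and $F$,*
$$2\pi_h(F'^2)-\gamma\operatorname{Ent}_{\pi_h}(F^2)\ge c_\varepsilon\big(\pi_h(F'^2)-\varepsilon\pi_h(F^2)\big). \tag{3.3}$$

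*Proof.* The first assertions follow from Lemma 2.1 and Proposition 3.1. Suppose that (3.3) fails for some $\varepsilon$. Then there are probability measures $\nu_n=F_n^2\pi_{h_n}$ for which $\mathcal I_n=4\pi_{h_n}(F_n'^2)\ge4\varepsilon$ and $\mathcal H_n=\operatorname{Ent}_{\pi_{h_n}}(F_n^2)$ satisfy $2\gamma\mathcal H_n/\mathcal I_n\to1$.

Assume first that $|h_n|\to\infty$, and let $u'(m)=h_n$. Since
$$u(m+z)-u(m)-h_nz=z^2\big((z+2m)^2+2m^2-\beta\big),$$
we have $\pi_{h_n}(e^{m^2(s-m)^2})\le C$. By the entropy inequality, the quadratic Wasserstein distance $\mathcal W$ between $\nu_n$ and $\pi_{h_n}$ satisfies $\mathcal W^2\le C(\mathcal H_n+1)/m^2=o(\mathcal I_n)$. The HWI inequality [19], $\mathcal H_n\le\mathcal W\sqrt{\mathcal I_n}+|\beta|\mathcal W^2$, gives the contradiction $\mathcal H_n=o(\mathcal I_n)$.

So we may assume $h_n\to h$. By (F1), $\mathcal I_n$ is bounded. Hence $\sqrt{\nu_n}$ is bounded in $H^1(\mathbb R)\cap L^2(s^6ds)$ and has a subsequence converging uniformly and in $L^2((1+s^4)ds)$. Along it the entropy converges and the information is lower semicontinuous. The limit is a nonconstant extremal for $\pi_h$ with constant $\gamma$. It gives a solution of (3.1) with $\theta=1$ and $\sigma=\gamma$, which is impossible. $\square$

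By part (a) of the proof of Proposition 3.1, $\psi'<0$ on $(0,\infty)$ and $\psi''(0)<0$. We also have
$$\psi_h'=(u'-h)\psi_h-\gamma(h)\phi_h,\qquad \psi_h\pi_h=\gamma(h)\int_s^\infty\phi_h\,d\pi_h=-\gamma(h)\int_{-\infty}^s\phi_h\,d\pi_h.$$
Both tails of $\pi_h$ at $s$ have mass at least $c(1+|s|)^{-3}\pi_h(s)$, and $\phi_h$ increases. Therefore
$$|\psi_h'/\psi_h|+1/\psi\le C(1+|s|)^3,\quad\text{locally uniformly in }h. \tag{3.4}$$
Similarly, $-\psi'\pi=\int_s^\infty(u''-\gamma)\psi\,d\pi$ shows that $1/\psi'$ grows at most polynomially at infinity.

The next lemma provides the fourth-order margin. For $\tau=(\tau^{(1)},\tau^{(2)})\in\mathbb R^2$, put $p_\tau=\tau^{(1)}+\tau^{(2)}\psi$.

**Lemma 3.3.** *The equation $(H-\gamma)\chi_\tau=p_\tau\psi'$ has an odd solution $\chi_\tau\in C_b^\infty$, linear in $\tau$, and for some $c>0$,*
$$-\pi\big(\psi\,(p_\tau\chi_\tau)'\big)\ge c|\tau|^2. \tag{3.5}$$

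*Proof.* On even functions $\gamma$ is not an eigenvalue of $-L_\pi$. Let $\chi=\chi_\tau$ be the derivative of $(-L_\pi-\gamma)^{-1}(\tau^{(1)}\psi+\tau^{(2)}\psi^2/2)$ and apply (F2).

The function $z=-\chi/\psi'$ is smooth, and it grows at most polynomially together with its derivatives. Differentiating $H\psi=\gamma\psi$ gives $(H-\gamma)\psi'=-u''\psi'-u'''\psi$. From this and $u'\psi-\psi'=\gamma\phi$ we get
$$p_\tau\psi'=\psi'z''+(2\psi''-u'\psi')z'+(u''\psi'+u'''\psi)z,$$
$$\big((\phi\psi''-\psi\psi')\pi\big)'=\phi\,(2u''\psi'+u'''\psi)\,\pi.$$
Multiply the first identity by $\phi z$ and integrate the term with $z''$ by parts. The coefficient of $zz'$ becomes $\phi\psi''-\psi\psi'$, and the second identity handles it. The result is
$$-\pi\big(\psi(p_\tau\chi)'\big)=\gamma\,\pi(\phi z\,p_\tau\psi')=\gamma\,\pi\big(12s\,\phi\psi z^2-\phi\psi'z'^2\big).$$
Both terms are nonnegative, and the first vanishes only if $z=0$, that is, only if $\tau=0$. $\square$

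**Lemma 3.4.** *Let $\nu$ be a smooth positive probability density on $\mathbb R^n$ with $\partial_i\log\nu=-u'(x_i)+\epsilon$. If $G$ is bounded and continuous and $T$ does not depend on $x_i$, then*
$$\big|\nu\big(T\,(G(x_i)-\pi(G))\big)\big|\le C\|G\|_\infty\|T\|_{L^2(\nu)}\|\epsilon\|_{L^2(\nu)}.$$

*Proof.* The function $\Xi(s)=\pi(s)^{-1}\int_s^\infty(G-\pi(G))\,d\pi$ is bounded by $C\|G\|_\infty$, and $\partial_i(\Xi\nu)=(\Xi\epsilon-G+\pi(G))\nu$. Multiply by $T$ and integrate. $\square$

## 4. The eigenfunction in zero field

In Sections 4 and 5, $V$ is connected and $J>0$ is small in terms of $\beta$ and $q$. Constants $C,c>0$ depend only on $\beta$ and $q$. The symbol $o(1)$ denotes a quantity that tends to $0$ with $J$, uniformly in $V$, $\Lambda$, $h$ and the sites.

Let $\mu$, $L$ and $\lambda$ be the measure, generator and spectral gap of $U_V^0$, in variables called $y$. Let $f$ be the odd eigenfunction from (F4), and put $w_i=\partial_if>0$ and $N_i=\|w_i\|_\infty$. For $A\subset V$ let $H_A=-L+\sum_{k\in A}u''(y_k)$, and write $H_i=H_{\{i\}}$. Then
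$$(H_i-\lambda)w_i=J\sum_{j\sim i}w_j,\qquad (H_i-\gamma)\psi(y_i)=-J\psi'(y_i)\sum_{j\sim i}y_j. \tag{4.1}$$
We show that $w_i$ is almost a function of $y_i$ alone. This is in the spirit of Minlos's one-particle analysis [20], but we need bounds in the supremum norm.

**Lemma 4.1.** *We have $H_i\ge\gamma$, $\mu(y_i^2)\le C$ and $|\lambda-\gamma|\le CJ$. For $1\le|A|\le4$,*
$$\|e^{-tH_A}\|_{\infty\to\infty}\le Ce^{-3|A|\gamma t/4}. \tag{4.2}$$

*Proof.* Let $X$ be the diffusion generated by $L$, and $X^0$ the one with $J=0$, with the same starting point and noise. By Itô's formula, $z(t)=\max_i\mathbb EX_i(t)^2$ satisfies $z'\le2+Cz-8z^2$. Hence, uniformly in the starting point,
$$\mathbb EX_i(t)^2\le C(1+1/t). \tag{4.3}$$
The same holds for $X^0$, and $\mu(y_i^2)\le C$ follows.

Put $Y_i(t)=\exp(-\int_0^tu''(X_i))\le e^{2|\beta|t}$, and define $Y_i^0$ likewise. Since $u''\ge-2|\beta|$,
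$$\sup_{t\le T}|X_i-X_i^0|\le C_TJ\sum_{j\sim i}\int_0^T|X_j|\,dt.$$
The integrals are bounded in $L^2$ by (4.3). Using $u''(s)-u''(s')=12(s-s')(s+s')$, we obtain
$$\mathbb E|X_i(T)-X_i^0(T)|+\mathbb E|Y_i(T)-Y_i^0(T)|\le C_TJ. \tag{4.4}$$
The $Y_i^0$ are independent, and $\mathbb EY_i^0(T)\le\|e^{-TH}1\|_\infty\le Ce^{-\gamma T}$ by (F1). The Feynman–Kac formula gives $\|e^{-TH_A}1\|_\infty\le(Ce^{-\gamma T})^{|A|}+C_TJ$. Choosing $T$ large, then $J$ small, and iterating proves (4.2).

Conditioning on the other spins and using Corollary 3.2 gives $H_i\ge\gamma$. Hence $\lambda\ge\gamma-qJ$, as in [1; Theorem 1.1]. The vector field whose only nonzero component is $\psi(y_i)$ at site $i$ gives $\lambda\le\gamma+CJ$, by (F4) and (4.1). $\square$

**Lemma 4.2.** *Fix $i$. Let $\Psi$ be smooth, with $|\partial_l\Psi|\le\delta_l(1+\sum_{j\sim i}|y_j|)$ for all $l$. Then the solution of $-L\Phi=\Psi-\mu(\Psi)$ satisfies*
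$$\|\partial_k\Phi\|_\infty\le C\big((1-CJ\mathsf A)^{-1}\delta\big)_k.$$

*Proof.* We have $\nabla\Phi=(\bigoplus_kH_k-J\mathsf A)^{-1}\nabla\Psi$. The Neumann series in $J\mathsf A$ converges in $L^2(\mu)$ because $H_k\ge\gamma$. Estimate its terms by $\|H_k^{-1}(1+|y_j|)\|_\infty\le C$, which follows from (4.2) and (4.3). $\square$

**Proposition 4.3.** *There is $C_0=C_0(\beta,q)\ge1$ such that $N_j\le C_0N_i$ for $j\sim i$. Put*
$$\Gamma_{ik}=\big(2C_0(q+1)\big)^{-2|i-k|},\qquad W_i=w_i/N_i,\qquad Z_i=W_i-\psi(y_i).$$
*Then $Z_i$ is even and*
$$\|Z_i\|_\infty\le CJ,\qquad \|\partial_iZ_i\|_\infty+\|\partial_i^2Z_i\|_\infty\le CJ^{1/3},$$
$$\|\partial_kZ_i\|_\infty\le CJ\,\Gamma_{ik}^2\quad(k\ne i),\qquad \|\partial_k\partial_lZ_i\|_\infty\le CJ\,\Gamma_{ik}\Gamma_{il}\quad\big((k,l)\ne(i,i)\big).$$

*Proof.* (a) *Higher derivatives.* For a multi-index $I$ write $f_I=\partial^If$, which is bounded by (F2). Differentiating $-Lf=\lambda f$ gives
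$$Lf_I=\Big(\sum_kI_ku''(y_k)-\lambda\Big)f_I+24\sum_k\Big[\tbinom{I_k}2y_kf_{I-e_k}+\tbinom{I_k}3f_{I-2e_k}\Big]-J\sum_kI_k\sum_{j\sim k}f_{I-e_k+e_j}. \tag{4.5}$$
For $1\le|A|\le4$, let $M_A$ be the largest $\|f_I\|_\infty$ with $\operatorname{supp}I=A$ and $|I|\le4$. Let $M_A'$ be the largest $M_{A'}$ over sets $A'$ that come within distance 1 of every point of $A$.

We use Bernstein's method with $\Theta=\sum_I\varepsilon^{|I|}f_I^2$, summed over the same multi-indices, where $\varepsilon\le1$. In $\frac12L\Theta$, the gradient terms contribute at least $\varepsilon^{-1}(\Theta-f_{1_A}^2)$. The nonzero terms in the square bracket of (4.5) also have support $A$, and their factor $y_k$ is absorbed by $u''(y_k)f_I^2$ through Young's inequality. Hence
$$\tfrac12L\Theta\ge(\varepsilon^{-1}-C)\Theta-\varepsilon^{-1}\|f_{1_A}\|_\infty^2-(JM_A')^2,$$
with $C$ independent of $\varepsilon$. Fix $\varepsilon$ small. The maximum principle for bounded subsolutions gives $M_A\le C\|f_{1_A}\|_\infty+CJM_A'$.

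For $I=1_A$ the square bracket vanishes. If $|A|\ge2$, then (4.2) and $\lambda\le5\gamma/4$ give $\|f_{1_A}\|_\infty\le CJM_A'$. So for each $A$, either $M_A\le CJM_A'$, or $A=\{j\}$ and $M_A\le CN_j$. Iterating,
$$M_A\le C\max_jN_j\,(CJ)^{\max_{k\in A}|k-j|}.$$
For a constant $R\ge2$ to be chosen, put $\hat N_i=\max_jR^{-|i-j|}N_j$. If $J$ is small in terms of $R$, we obtain
$$M_A\le C\hat N_i\,(CRJ)^{\lceil\operatorname{diam}(A)/2\rceil},\qquad i\in A. \tag{4.6}$$

(b) *The profile of $w_i$.* Let $\varphi(s)=w_i(se_i)$, which is $C\hat N_i$-Lipschitz. By (4.1) and Duhamel's formula,
$$w_i=e^\lambda\,\mathbb E\big[Y_i(1)\,w_i(X(1))\big]+O(RJ\hat N_i).$$
By (4.3), (4.4) and (4.6), we may replace $e^\lambda Y_i(1)w_i(X(1))$ by $e^\gamma Y_i^0(1)\varphi(X_i^0(1))$ with an error of the same order. Thus
$$\big\|w_i-(e^{-(H-\gamma)}\varphi)(y_i)\big\|_\infty\le CRJ\hat N_i.$$
Restrict this to the $i$th axis. Since $\gamma$ is a simple isolated eigenvalue of $H$, the function $\varphi$ is within $CRJ\hat N_i$ of a positive multiple of $\psi$ in $L^2(\pi)$. Now $e^{-H}:L^2\to L^\infty$ is bounded and $\max\psi=1$, so
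$$\|w_i-N_i\psi(y_i)\|_\infty\le CRJ\hat N_i. \tag{4.7}$$

(c) *Comparison of neighbours.* The two equations (4.1) give
$$J\sum_{j\sim i}\mu\big(w_j\psi(y_i)\big)=\mu\Big(w_i\Big[(\gamma-\lambda)\psi(y_i)-J\psi'(y_i)\sum_{j\sim i}y_j\Big]\Big). \tag{4.8}$$
The right-hand side is at most $CJN_i$, and all terms on the left are positive. If $\hat N_j=N_j$, then (4.7) gives $\mu(w_j\psi(y_i))\ge cN_j$. For such $j$ we get $N_j\le C_0N_i$ for every $i\sim j$, with $C_0$ independent of $R$.

Take $R=2C_0$. A site $j$ attaining the maximum in $\hat N_i$ satisfies $\hat N_j=N_j$, by the triangle inequality. If $j\ne i$, its neighbour on a geodesic towards $i$ would give a larger value. Hence $\hat N_i=N_i$ for all $i$, which proves the first assertion.

The bounds on $Z_i$ follow from (4.6) and (4.7). For $\partial_iZ_i$ and $\partial_i^2Z_i$, use the Landau–Kolmogorov inequality with $\|Z_i\|_\infty\le CJ$ and $\|\partial_i^3Z_i\|_\infty\le C$. $\square$

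## 5. Proof of Theorem 1.1

By tensorization and Corollary 3.2, it suffices to treat $J>0$ and connected $V$. Put $\sigma=\sigma(U_\Lambda^h)$ and assume that
$$\delta:=\lambda-\sigma\ge0.$$
We shall prove that $\delta=0$, $\Lambda=V$ and $h=0$.

The criterion of [6] says that the logarithmic Sobolev constant is at least the smallest eigenvalue of the matrix with uniform lower bounds for the conditional one-site constants on the diagonal and $-\|\partial_{ij}U\|_\infty$ elsewhere. With Corollary 3.2 it gives $\sigma\ge\gamma-qJ$. So $\delta\le CJ$.

Let $\theta,\nu,b$ be given by Lemma 2.1 for $U_\Lambda^h$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu)$. Put
$$K_i=-L_\nu+u''(x_i),\qquad \mathcal K=\bigoplus_{i\in\Lambda}K_i-J\mathsf A|_\Lambda,$$
so that $\mathcal Kb=\sigma b$.

**Lemma 5.1.** *We have $\theta\max_i\|b_i\|=o(1)$.*

*Proof.* Let $\theta=1$, and let $\mu_h$ be the measure of $U_\Lambda^h$. Put $D_j=\mu_h((\partial_jF)^2)=\|b_j\|^2/4$, and choose $k$ with $D_k$ maximal. Let $\mu^k$ be the conditional law of $x_k$ under $\mu_h$, and let $\bar F=\mu^k(F^2)^{1/2}$. For $j\ne k$,
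$$\partial_j\bar F^2=2\mu^k(F\partial_jF)+J\mathbf 1_{j\sim k}\operatorname{Cov}_{\mu^k}(F^2,x_k).$$
By Corollary 3.2 and Herbst's argument, the covariance has modulus at most $(2/\gamma)\bar F\,\mu^k((\partial_kF)^2)^{1/2}$. Hence $D(\bar F)\le D(F)-D_k+CJD_k$.

Subtract the logarithmic Sobolev equality for $F$ from the inequality for $\bar F$. This gives
$$(2-CJ)D_k\le\sigma\,\mu_h\big(\operatorname{Ent}_{\mu^k}F^2\big).$$
Since $\sigma\le\gamma+CJ$, (3.3) yields $c_\varepsilon(D_k-\varepsilon)\le CJD_k$ for every $\varepsilon>0$. $\square$

Let $m_i=\nu(x_i)$. By the logarithmic Sobolev inequality for $\nu$, each moment of $x_i-m_i$ is bounded uniformly. We have $\partial_i\log\nu=-u'(x_i)+\bar h_i+\epsilon_i$, where
$$\bar h_i=h_i+J\sum_{j\in\Lambda,\,j\sim i}m_j,\qquad \epsilon_i=\theta b_i+J\sum_{j\in\Lambda,\,j\sim i}(x_j-m_j),\qquad \|\epsilon_i\|=o(1).$$
Call $i\in\Lambda$ *slow* if $\inf\operatorname{spec}K_i<\gamma+\sqrt J$. Let $S$ be the set of slow sites and $B=V\setminus S$.

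**Lemma 5.2.** *If $i\in S$, then $|m_i|\le C$ and $\bar h_i=o(1)$. The operator $K_i$ has a simple eigenvalue $\gamma+o(1)$, with a normalized eigenfunction $v_i$ such that $\langle v_i,\psi(x_i)\rangle\ge c$. The rest of its spectrum lies above $\gamma+c$.*

*Proof.* Let $\sqrt J\le\kappa\le1$, and let $v$ be a unit vector in the spectral subspace of $K_i$ for $(-\infty,\gamma+\kappa]$. The semigroup $e^{-tK_i}$ is dominated by $e^{2|\beta|t}e^{tL_\nu}$. Writing $v=e^{-tK_i}(e^{tK_i}v)$ and using hypercontractivity [11], we get $\|v\|_{L^8(\nu)}\le C$.

Also $\|x_iv\|\le C$, so $|m_i|\le\|x_iv\|+\|(x_i-m_i)v\|\le C$. Thus the moments of $x_i$ are bounded, and so is $\bar h_i=\nu(u'(x_i)-\epsilon_i)$.

For $\eta$ in a bounded set and $\ell_\eta=(\psi_\eta'/\psi_\eta)(x_i)$, integration by parts gives
$$\langle v,(K_i-\gamma(\eta))v\rangle=\|\nabla v-\ell_\eta v\,e_i\|^2-\nu\big(v^2\ell_\eta\,(\bar h_i-\eta+\epsilon_i)\big).$$
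For $\eta=\bar h_i$ the last term is $o(1)$, by (3.4) and Hölder's inequality. Taking $\kappa=\sqrt J$, we find $\gamma(\bar h_i)\le\gamma+o(1)$. Continuity of $\gamma(\cdot)$ and Corollary 3.2 give $\bar h_i=o(1)$.

Now take $\eta=0$. We get $K_i\ge\gamma-o(1)$ and $\|\nabla v-\ell_0v\,e_i\|^2\le\kappa+o(1)$. For $0<\varepsilon\le1$, with $\psi=\psi(x_i)$,
$$\nabla\frac v{\psi+\varepsilon}=\frac{\nabla v-\ell_0v\,e_i}{\psi+\varepsilon}+\frac{\varepsilon\ell_0v}{(\psi+\varepsilon)^2}\,e_i.$$
By (3.4) and the Poincaré inequality for $\nu$, the distance from $v$ to the line $\mathbb R\psi$ is at most $C\varepsilon^{-1}\sqrt{\kappa+o(1)}+C\varepsilon$. This is below $1/2$ for suitable small constants $\varepsilon$ and $\kappa$. The spectral subspace is then one-dimensional, and the assertions follow. $\square$

We now complete the proof in five steps.

**(a) Auxiliary spins.** Adjoin independent variables $y_k$, $k\in B$, with law $\pi$, and put $y_i=x_i$ for $i\in S$. We keep the notation $\nu,K_i,\mathcal K$ for the enlarged system. The equation $\mathcal Kb=\sigma b$ and Lemma 5.2 remain valid, and all $y_i$ have bounded moments.

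On functions of $y\in\mathbb R^V$ we have $L_\nu=L+\xi\cdot\nabla$, where $L$ is the zero-field generator of Section 4 and
$$\xi_i=\eta_i+\theta b_i+\zeta_i\quad(i\in S),\qquad \xi_k=\zeta_k:=-J\sum_{j\sim k}y_j\quad(k\in B).$$
Here, for $i\in S$,
$$\eta_i=\bar h_i-J\sum_{j\in S,\,j\sim i}m_j=o(1),\qquad \zeta_i=J\sum_{k\in B,\,k\sim i}\big((x_k-m_k)\mathbf 1_{k\in\Lambda}-y_k\big).$$
Let $n_k=1$ if $k$ is within distance 1 of $B$, and $n_k=0$ otherwise. Then $\|\zeta_k\|\le CJn_k$, however large the fields on $B$ are.

**(b) An approximate solution.** For $i\in S$ and a real number $a_i$, put
$$\tau_i=(\eta_i,\theta a_i),\quad \chi_i=\chi_{\tau_i}(y_i),\quad p_i=p_{\tau_i}(y_i),\quad \hat b_i=a_i(W_i+\chi_i),\quad \rho_i=b_i-\hat b_i.$$
The condition $\langle\rho_i,v_i\rangle=0$ is an equation of degree at most two in $a_i$. Its linear coefficient has modulus at least $c$, and its quadratic coefficient is $O(\theta)$. By Lemma 5.1 it has a root with $|a_i|\le C\|b_i\|$, which we choose. For $k\in B$, put $a_k=0$, $\tau_k=0$, $\chi_k=p_k=\hat b_k=0$, and $\rho_k=b_k\mathbf 1_{k\in\Lambda}$.

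With $\alpha_i=a_i/N_i$, define
$$\mathcal D=J\sum_{\langle ij\rangle\subset V}N_iN_j(\alpha_i-\alpha_j)^2,\qquad \mathcal G=\mathcal D+\sum_ia_i^2|\tau_i|^2,\qquad \mathcal R=\sum_{i\in S}\|\rho_i\|^2.$$
The quantity $\mathcal G$ will be the margin. Errors are measured by
$$\varrho_k=\theta\|\rho_k\|\mathbf 1_{k\in S},\qquad s_k=|\tau_k|+\varrho_k+Jn_k,\qquad z_k=|\tau_k|^2+\varrho_k+Jn_k,$$
all of which are $o(1)$.

The matrix $\Gamma$ is symmetric with bounded row sums. For every nonnegative sequence $t$,
$$\sum_ia_i^2(\Gamma t)_i\le C\sum_ka_k^2t_k+C\|t\|_\infty\,\mathcal D/J. \tag{5.1}$$
Indeed, along a geodesic of length $n$ from $i$ to $k$, Proposition 4.3 gives
$$a_i^2\le(n+1)C_0^{2n}\Big(a_k^2+\sum_{\langle jl\rangle\text{ on the geodesic}}N_jN_l(\alpha_j-\alpha_l)^2\Big).$$
Each site or edge occurs for at most $(q+1)^{2n}$ pairs $(i,k)$ at distance $n$, and the choice of $\Gamma$ makes the sum over $n$ converge.

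Since $a=0$ on $B$ and $\theta|a_i|\le|\tau_i|=o(1)$, (5.1) and the Cauchy–Schwarz inequality give
$$\begin{aligned}
J\sum_ia_i^2(\Gamma n)_i&\le C\mathcal G,&\qquad \sum_ia_i^2(\Gamma\varrho)_i&\le C\sqrt{\mathcal G\mathcal R},\\
\sum_ia_i^2s_i^2&\le C(\mathcal G+\mathcal R),&\qquad J\sum_ia_i^2\big(\Gamma(s^2)\big)_i&=o(1)(\mathcal G+\mathcal R).
\end{aligned} \tag{5.2}$$
We shall also use $(\Gamma s)_i^2\le C(\Gamma(s^2))_i$.

**(c) The residual.** Let $r=(\mathcal K-\lambda)\hat b$. Split $\xi=\xi^0+\xi^1$, where $\xi_i^0=(\eta_i+\theta a_iW_i)\mathbf 1_{i\in S}$. Then $\xi^0$ is an even function of $y$, and $\|\xi_k^1\|\le Cz_k$. Below, $\psi$ is evaluated at $y_i$ and primes denote $\partial/\partial y_i$. From (4.1) and the equation for $\chi_\tau$ we obtain, for $i\in\Lambda$, the exact formula
$$r_i=J\sum_{j\sim i}N_j(\alpha_i-\alpha_j)W_j-J\sum_{j\sim i}a_j\chi_j+a_i\big[O_i-(p_i\chi_i)'-\zeta_i\psi'-E_i\big], \tag{5.3}$$
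where
$$O_i=(\gamma-\lambda)\chi_i-J\chi_i'\sum_{j\sim i}y_j-\theta a_iZ_i\psi'-\xi^0\cdot\nabla Z_i,$$
$$E_i=\theta\rho_i\psi'+(\theta a_iZ_i+\xi_i^1)\chi_i'+\xi^1\cdot\nabla Z_i.$$
The term $O_i$ is an odd function of $y$. For $i\in S$, Proposition 4.3 gives
$$\|O_i\|\le CJ^{1/3}s_i+CJ(\Gamma s)_i,\qquad \|E_i\|\le C\varrho_i+o(1)z_i+CJ(\Gamma z)_i. \tag{5.4}$$
Also $|(p_i\chi_i)'|\le C|\tau_i|^2$. The squared norms of the first two sums in (5.3) add up, over $i$, to at most $CJ\mathcal G$. Using (5.2) and $\theta a_i^2=o(1)$, we conclude that
$$\sum_{i\in S}\|r_i\|^2=o(1)(\mathcal G+\mathcal R),\qquad \sum_{i\in\Lambda\setminus S}\|r_i\|^2\le CJ\mathcal G. \tag{5.5}$$

**(d) The energy.** We claim that
$$\langle\hat b,r\rangle\ge c\,\mathcal G-o(1)(\mathcal G+\mathcal R)-C\sqrt{\mathcal G\mathcal R}. \tag{5.6}$$
By (5.5), $\sum_ia_i\nu(\chi_ir_i)=o(1)(\mathcal G+\mathcal R)$. It remains to insert (5.3) into $\sum_ia_i\nu(W_ir_i)$.

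*Positive terms.* The first sum in (5.3) contributes
$$J\sum_{\langle ij\rangle}N_iN_j(\alpha_i-\alpha_j)^2\,\nu(W_iW_j)\ge c\,\mathcal D.$$
Lemmas 3.3 and 3.4 give $-\nu(W_i(p_i\chi_i)')\ge(c-o(1))|\tau_i|^2$. Together these terms contribute at least $c\,\mathcal G$.

*The terms with $\zeta_i$ and $E_i$.* The function $\psi\psi'$ is odd, and $\zeta_i$ does not depend on $y_i$. Lemma 3.4 and $\|Z_i\|_\infty\le CJ$ therefore give $|\nu(W_i\zeta_i\psi')|=o(1)Jn_i$. By (5.2) and (5.4), these terms and those with $E_i$ are within the errors allowed in (5.6).

*Odd terms.* Let $\Psi$ be a smooth odd function of $y$ with
$$|\partial_l\Psi|\le(\delta_1\mathbf 1_{l=i}+\delta_2\Gamma_{il})\Big(1+\sum_{j\sim i}|y_j|\Big).$$
Then $\mu(\Psi)=0$. With $\Phi$ from Lemma 4.2, the identity $\nu(L_\nu\Phi)=0$ reads $\nu(\Psi)=\nu(\xi\cdot\nabla\Phi)$. Since $\|\xi_k\|\le Cs_k$ and $\mathsf A\Gamma\le C\Gamma$ entrywise,
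$$|\nu(\Psi)|\le C\delta_1s_i+C(J\delta_1+\delta_2)(\Gamma s)_i.$$
For $\Psi=W_iO_i$, Proposition 4.3 allows $\delta_1=CJ^{1/3}s_i$ and $\delta_2=CJ(\Gamma s)_i$. When the derivative falls on $\xi_k^0$, one uses $\Gamma_{ik}\Gamma_{kl}\le\Gamma_{il}$. For $\Psi=W_i\chi_j$ with $j\sim i$, take $\delta_1=0$ and $\delta_2=C|\tau_j|$. Hence
$$|\nu(W_iO_i)|\le CJ^{1/3}s_i^2+CJ(\Gamma s)_i^2,$$
$$J|a_ia_j\,\nu(W_i\chi_j)|\le CJ\big(a_j^2|\tau_j|^2+a_i^2(\Gamma s)_i^2\big).$$
By (5.2), the odd terms contribute $o(1)(\mathcal G+\mathcal R)$. This proves (5.6).

**(e) Conclusion.** Put $\mathcal R'=\sum_{i\in\Lambda\setminus S}\|\rho_i\|^2$ and $\mathcal G'=\mathcal G+\delta\sum_ia_i^2$. On $S$ we have $\rho_i\perp v_i$, and on $\Lambda\setminus S$ we have $K_i\ge\gamma+\sqrt J$. Since $\sigma\le\gamma+CJ$,
$$\langle\rho,(\mathcal K-\sigma)\rho\rangle\ge c\,\mathcal R+\tfrac12\sqrt J\,\mathcal R'.$$
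On the other hand, $(\mathcal K-\sigma)\rho=-r-\delta\hat b$. The Cauchy–Schwarz inequality, (5.5) and $\delta\le CJ$ give
$$\mathcal R+\sqrt J\,\mathcal R'=o(1)\,\mathcal G',\qquad |\langle r+\delta\hat b,\rho\rangle|=o(1)\,\mathcal G'. \tag{5.7}$$
Finally, by self-adjointness and (5.6),
$$0=\langle(\mathcal K-\sigma)\hat b,b\rangle=\langle r,\hat b\rangle+\delta\|\hat b\|^2+\langle r+\delta\hat b,\rho\rangle\ge(c-o(1))\,\mathcal G'.$$

So $\mathcal G'=0$ for $J\le J_0(\beta,q)$. By (5.7), $\rho=0$, and since $b\ne0$ we have $a\ne0$. Therefore $\delta=0$. As $\mathcal D=0$ and $V$ is connected, $\alpha$ is a nonzero constant, so $S=\Lambda=V$. Then all $\tau_i$ vanish, and $h_i=\eta_i=0$ for every $i$. Theorem 1.1 is proved. $\square$

**Remark 5.3.** By Gross's theorem [11], for $J\le J_0$ and $1<p<p'<\infty$, the zero-field semigroup is a contraction from $L^p$ to $L^{p'}$ exactly when $e^{2\lambda t}\ge(p'-1)/(p-1)$. Necessity follows by testing on $1+\varepsilon f$. This is Nelson's Gaussian condition, with the gap of the interacting system.

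## 6. Infinite volume and low temperature

*Proof of Theorem 1.2.* The case $J=0$ follows by tensorization, so let $J>0$. Theorem 1.1 gives $\sigma_*=\lambda_*=\inf_\Lambda\lambda_1(U_\Lambda^0)$. Weak convergence gives $\lambda_1(\mu_\infty)\ge\sigma(\mu_\infty)\ge\lambda_*$.

Let $\lambda^{(n)}$ and $f$ be the zero-field gap and eigenfunction on the torus $(\mathbb Z/n\mathbb Z)^d$. Every finite $\Lambda$ is an induced subgraph of all large tori, so $\limsup_n\lambda^{(n)}\le\lambda_*$ by Theorem 1.1. By translation invariance we may take $N_i=1$ for all $i$.

Regard $f$ as a function of the spins in a cube of $\mathbb Z^d$. Integration by parts under $\mu_\infty$ gives
$$\mu_\infty(|\nabla f|^2)=\lambda^{(n)}\mu_\infty(f^2)-\mu_\infty(fT),\qquad T=\sum_i\xi_iw_i.$$
The sum runs over $O(n^{d-1})$ boundary sites, and each $\xi_i$ is $J$ times a signed sum of at most $2d$ spins. Both $f$ and $T$ are odd, and $\mu_\infty$ is even. Proposition 4.3 and the Poincaré inequality give
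$$\mu_\infty(T^2)\le Cn^{d-1},\qquad \mu_\infty(f^2)\le Cn^d,\qquad \mu_\infty(|\nabla f|^2)\ge cn^d.$$
Hence $\lambda_1(\mu_\infty)\le\liminf_n\lambda^{(n)}$. All four constants therefore equal $\lim_n\lambda^{(n)}$.

For the expansion, insert $w_j=\psi(y_j)+O(J)$ into (4.8), and apply Lemma 3.4 with $\epsilon=J\sum_{j\sim i}y_j$. Uniformly in $n$,
$$2dJ\,\pi(\psi)^2=(\gamma-\lambda^{(n)})\,\pi(\psi^2)+O(J^2).\qquad\square$$

For Theorem 1.3 we use the critical-depth formula of Holley, Kusuoka and Stroock [21], in its version on $\mathbb R^n$ [22]. Suppose that $U$ is smooth, that $U$ and $|\nabla U|$ tend to infinity, and that $|\nabla U|^2-\Delta U$ is bounded below. If $y$ is a global minimizer, then
$$-\lim_{\varepsilon\downarrow0}\varepsilon\log\lambda_1(U/\varepsilon)=\sup_x\ \inf_{\text{paths from }x\text{ to }y}\Big(\max_{\text{path}}U-U(x)\Big). \tag{6.1}$$
For a polynomial $U$ it suffices to take the supremum over local minima $x$.

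*Proof of Theorem 1.3.* Write $U^h=U_V^h$. If $\min U^0=0$, the quadratic part of $U^0$ is nonnegative, so every $U^h$ is convex and $\mathsf c\equiv0$. Otherwise $U^0$ has a nonzero minimizer $m\ge0$, and all $m_i>0$ by connectedness. Let $\mathsf b\le\mathsf c(0)$ be the height of the barrier between $m$ and $-m$.

(a) *The upper bound.* Let $x=z+r$ be a local minimum of $U^h$ and $y=z-r$ a global one. Then $r$ is a critical point of
$$Q(v)=\tfrac12\big(U^h(z+v)+U^h(z-v)\big)-U^h(z)=U^0(v)+6\sum_iz_i^2v_i^2.$$
Hence $u'(|r_i|)\le J\sum_{j\sim i}|r_j|$, while $m$ satisfies the same relation with equality. Comparing the two at a site where $|r_i|/m_i$ is largest gives $|r_i|\le m_i$ for all $i$.

We use the multiplicative splitting of Lassoued and Mironescu [23]. Since $\nabla Q(r)=0$, the coordinatewise product $r\vartheta$ satisfies
$$Q(r\vartheta)-Q(r)=\sum_ir_i^4(1-\vartheta_i^2)^2+\frac J2\sum_{\langle ij\rangle}r_ir_j(\vartheta_i-\vartheta_j)^2. \tag{6.2}$$
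The same identity holds for $U^0$ at $m$. Thus $Q(r\vartheta)-Q(r)\le U^0(m\vartheta)-U^0(m)$. As $U^h(z-r\vartheta)\ge U^h(y)$, we obtain
$$U^h(z+r\vartheta)-U^h(x)\le2\big(U^0(m\vartheta)-U^0(m)\big).$$
Letting $\vartheta$ run along paths from $\mathbf 1$ to $-\mathbf 1$ gives $\mathsf c(h)\le2\mathsf b\le2\mathsf c(0)$.

(b) *The identity $\mathsf c(0)=\mathsf b$.* A critical point $x$ of $U^0$ satisfies $|x_i|\le m_i$, and (6.2) holds with $Q=U^0$ and $r=x$. Take a path $\vartheta$ as in (a), but set $\vartheta_i=1$ wherever $x_i\ge0$. Edges with $x_ix_j\le0$ give nonpositive terms in (6.2). So $x$ is joined to $(|x_i|)_i$ with barrier at most $\mathsf b$, and the endpoint has no larger energy. On the positive orthant $U^0$ is convex in the variables $x_i^2$. The path can therefore be continued to $m$ without increasing $U^0$.

(c) *Optimality.* Let $V=\{1,\dots,n-1\}$ be a path. For small $a>0$, take $J=2a^{-2}$ and $\beta=2-J$. For $k\in\{0,1\}$ define
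$$\mathcal E_k(x)=a\sum_{i=1}^{n-1}(1-x_i^2)^2+\frac1a\sum_{i=0}^{n-1}(x_{i+1}-x_i)^2,\qquad x_0=x_n=k.$$
Then $aU^0=\mathcal E_0+\text{const}$, and $m_i\le1$ by the maximum principle. Use (b) and (6.2) with $\vartheta_i=\tanh(a(i-t))$, $t\in\mathbb R$. This gives $a\,\mathsf c(0)\le8/3+Ca$.

Let $\kappa(x)=\frac1{2n}\sum_i(1-x_i)$. Since $\mathcal E_1-\mathcal E_0$ is affine, there is a field $h$ for which $aU^h$ equals $\mathcal E_1-16\kappa/a$ up to a constant. This function is zero at $\mathbf 1$ and nonpositive at $-\mathbf 1$. Every path between these two points meets $\{\kappa=a^2\}$. Joining each of them to a global minimizer and using (6.1), we get
$$a\,\mathsf c(h)\ge\inf_{\kappa=a^2}\mathcal E_1-16a.$$

Suppose that $\kappa(x)=a^2$ and $\mathcal E_1(x)\le6$. If all $x_i\ge-1+a$, then
$$4a^4\le\frac1n\sum_i(1-x_i)^2\le\frac6{na^3},$$
which is false for large $n$. So the sequence $(x_i)$ crosses every level in $(-1+a,1)$ at least twice, in steps of size at most $\sqrt{6a}$. Consequently,
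$$\mathcal E_1(x)\ge2\sum_{i=0}^{n-1}|1-x_i^2|\,|x_{i+1}-x_i|\ge4\int_{-1}^1(1-s^2)\,ds-C\sqrt a=\frac{16}3-C\sqrt a.$$
Taking $a$ small and then $n$ large makes $\mathsf c(h)/\mathsf c(0)$ as close to $2$ as we wish. $\square$
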